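# Superconvergence for Discontinuous Linear Controls with Moving Active Sets in Transient Convection-Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a box-constrained control problem for a transient convection-diffusion equation on a convex polygon, with fixed diffusion coefficient and control cost. The state is discretized by the symmetric interior penalty and backward Euler methods. The control is discontinuous and piecewise linear on a separate, time-independent mesh of width $H$. We assume that the switching function is continuous, lies in $H^1$, and is $C^2$ near the boundary of the active set.

If this boundary never stops moving, the usual $O(H^2)$ error caused by the kink of the control cancels. The control mesh then contributes $O(H^3)$ to the $L^2$ errors of the adjoint and the postprocessed control, and $O(H^{11/4})$ to that of the state. If the boundary stops only in a nondegenerate way, both orders are $5/2$, and a fixed graded mesh with $O(H^{-2})$ cells restores the orders $3$ and $11/4$. The exponents for the state and the adjoint are sharp. Moreau–Yosida regularization with parameter $\delta$ adds only $O(\delta)$, whereas nodal clipping of the control on quasi-uniform meshes destroys the cancellation.

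## 1 Introduction

In a control problem with pointwise bounds, the optimal control has a kink along the boundary of the active set. In transient problems this free boundary usually moves, so a mesh shared by all time steps cannot be fitted to it.

Yücel, Stoll and Benner [13] use such meshes for convection-diffusion control. They discretize the control by discontinuous linear functions on a mesh of its own. They treat the bounds either by an active set method or by Moreau–Yosida regularization, and observe that the two give different accuracy. Their setting suggests a question: *does the motion of the free boundary through a fixed mesh harm the approximation or help it, and does the answer depend on how the bounds are imposed?*

The effect of the kink has been studied extensively. Piecewise linear controls converge with order $3/2$ under assumptions on the active set; see [4] for steady convection-diffusion equations. An a priori analysis of the transient interior penalty scheme is given in [1]. Meyer and Rösch [8] obtained order two by postprocessing piecewise constant controls. The works closest to ours are Rösch and Simon [9], who proved order two for discontinuous linear controls in elliptic problems, and Meidner and Vexler [7], who obtained spatial orders approaching two by postprocessing in parabolic problems.

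Higher orders have been reached by refining along the whole free boundary [10]. Variational discretization [6] dispenses with the control mesh, at the price of integrating over cut cells. For a discretized control on a mesh that does not resolve the free boundary, the published estimates known to us stop at order two.

We show that motion raises the order to as much as three. On each cell, the error made by the discrete variational inequality is, to leading order, the gradient of a potential. This potential vanishes before the free boundary enters the cell and after it leaves, so the leading error integrates to zero over one passage. What remains comes mainly from the places where the free boundary stops. These project onto a curve, the envelope of the free boundaries, and a fixed mesh can be graded towards that curve cheaply. The diffusion coefficient is fixed throughout, and we do not claim uniformity as it tends to zero.

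Section 2 describes the problem and the schemes. Section 3 proves the error estimates, which are collected in Theorem 3.7. Section 4 treats the nodal form of the active set strategy, and Section 5 proves sharpness by three examples.

## 2 The control problem and its approximation

Let $\Omega_U\subset\Omega\subset\mathbb R^2$ be convex polygons, $Q=\Omega\times(0,T)$ and $Q_U=\Omega_U\times(0,T)$. Functions on $Q_U$ are extended by zero, and restrictions to $Q_U$ are not indicated. Without subscripts, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$ in space and time. The symbol $\nabla$ denotes the spatial gradient. We put

$$L=\partial_t-\varepsilon\Delta+\beta\cdot\nabla,\qquad L^*=-\partial_t-\varepsilon\Delta-\beta\cdot\nabla,\qquad \mathcal H=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)).$$

The problem is

$$\min_{u_a\le u\le u_b}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u-u_d\|^2,\qquad Ly=f+u,\quad y|_{\partial\Omega}=0,\quad y(0)=y_0. \tag{1}$$

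Here $\varepsilon,\alpha>0$ and $u_a<u_b$ are real constants, and $\beta\in W^{1,\infty}(\Omega)^2$ is divergence free. The data satisfy $f,y_d\in L^2(Q)$, $u_d\in L^2(Q_U)$ and $y_0\in H^1_0(\Omega)$.

Let $S$ be the solution operator of $L$ with zero initial and boundary data. Its adjoint $S^*$ solves the backward problem for $L^*$. Write $y(v)$ for the state of a control $v$, and $p(v)=S^*(y(v)-y_d)$. The solution of (1) is characterized by

$$u=\pi_0(g),\qquad g=u_d-p/\alpha,\qquad p=p(u),$$

where $\pi_0$ is the projection of $\mathbb R$ onto $[u_a,u_b]$. We call $g$ the *switching function*, and

$$\Gamma=\{(x,t)\in\overline{Q_U}: g(x,t)\in\{u_a,u_b\}\}$$

the *free boundary*. We always assume (A1), and use (A2) where stated.

**(A1)** $g\in C(\overline{Q_U})\cap H^1(Q_U)$, and $g$ agrees near $\Gamma$ with a function $G\in C_c^2(\mathbb R^3)$.

**(A2)** At every point of $\Gamma$ with $G_t=0$, the space-time gradients of $G$ and $G_t$ are linearly independent.

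For smooth data, the $C^2$ requirement follows from interior Schauder estimates if $\Gamma$ stays away from $\partial\Omega_U\times[0,T]$. Condition (A2) allows the free boundary to reverse its direction, and it allows active regions to appear, merge or translate. It is a generic condition in the following sense: by Sard's theorem, if $G\in C^3$, then $G+c_0+c_1t$ satisfies it for almost every $(c_0,c_1)$.

Constants in $\lesssim$ may depend on the data, including $\varepsilon$ and $\alpha$, and on $g$, $G$, the interior penalty parameter and shape regularity. They do not depend on mesh sizes, time steps or the Moreau–Yosida parameter.

By parabolic regularity on convex domains, a right-hand side in $L^2(Q)$ and an initial value in $H_0^1(\Omega)$ give a solution in $\mathcal H\subset C([0,T];H^1(\Omega))$. If $\varphi=S^*SF$, then $\varphi_t$ solves the backward problem with right-hand side $(SF)_t$ and final value $-(SF)(T)\in H^1_0(\Omega)$. Hence

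$$\|S^*F\|_{\mathcal H}+\|S^*SF\|_{\mathcal H}+\|\partial_tS^*SF\|_{\mathcal H}\lesssim\|F\|. \tag{2}$$

### 2.1 Discontinuous Galerkin scheme

Let $V_h$ be the space of discontinuous piecewise linear functions on a shape-regular triangulation of $\Omega$ of width $h$. With the usual jumps and averages on edges $E$, let $a_h=s_h+c_h$, where

$$s_h(y,v)=\varepsilon\sum_K(\nabla y,\nabla v)_K-\varepsilon\sum_E\int_E\Big(\{\nabla y\}\cdot[\![v]\!]+\{\nabla v\}\cdot[\![y]\!]-\frac{\sigma}{h_E}[\![y]\!]\cdot[\![v]\!]\Big),$$

$$c_h(y,v)=\sum_K(\beta\cdot\nabla y,v)_K+\sum_K\int_{\partial K^-}\beta\cdot n_K\,(y^e-y)v .$$

Here $\partial K^-$ is the inflow boundary of $K$, and $y^e$ is the outer trace, taken as zero on $\partial\Omega$.

We fix a sufficiently large $\sigma$ and use the following standard properties [2, 11]. For $v,z\in V_h$,

$$\|v\|_\Omega^2\lesssim s_h(v,v),\qquad c_h(v,v)\ge0,\qquad |c_h(v,z)|\lesssim\|v\|_\Omega\, s_h(z,z)^{1/2}.$$

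Moreover, $a_h$ is consistent and adjoint consistent, and its Ritz projection satisfies $\|v-R_hv\|_\Omega\lesssim h^2\|v\|_{H^2(\Omega)}$ for $v\in H^2\cap H^1_0$.

Let $I_n=(t_{n-1},t_n]$, $n=1,\dots,N$, be time intervals of lengths $k_n\le k$. A bar denotes averaging over each $I_n$. For a control $v$, the discrete state and adjoint are defined by

$$\begin{aligned}(Y^n-Y^{n-1},q)_\Omega+k_na_h(Y^n,q)&=k_n(\bar f^n+\bar v^n,q)_\Omega,\\ (P^{n-1}-P^n,q)_\Omega+k_na_h(q,P^{n-1})&=k_n(Y^n-\bar y_d^n,q)_\Omega\end{aligned}$$

for all $q\in V_h$. Here $P^N=0$, and $Y^0$ is the $L^2$ projection of $y_0$. We set $Y(v)=Y^n$ and $P(v)=P^{n-1}$ on $I_n$. If $S_{kh}$ is the discrete counterpart of $S$, summation by parts gives $P(v)=S_{kh}^*(Y(v)-y_d)$.

The next estimate is standard. We include its proof for completeness.

**Proposition 2.1.** *We have $\|S-S_{kh}\|_{L^2\to L^2}\lesssim k+h^2$ and*

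$$\|y(v)-Y(v)\|+\|p(v)-P(v)\|\lesssim(k+h^2)(1+\|v\|).$$

*Proof.* Write $y=y(v)$, $e^n=y(t_n)-Y^n$ and $\xi^n=R_h\bar y^n-Y^n$. By consistency,

$$(e^n-e^{n-1},q)_\Omega+k_na_h(\xi^n,q)=0\qquad\text{for all }q\in V_h.$$

Let $Z$ solve the discrete backward problem with right-hand side $\xi$. Testing first with $Z^{n-1}$ and then with $(Z^{n-1}-Z^n)/k_n$ gives $\sum_nk_n^{-1}\|Z^{n-1}-Z^n\|_\Omega^2\lesssim\|\xi\|^2$. Since $e^0\perp V_h$, summation by parts yields

$$\|\xi\|^2=\sum_n\big(Z^{n-1}-Z^n,\,R_h\bar y^n-y(t_n)\big)_\Omega\lesssim(k+h^2)\|y\|_{\mathcal H}\|\xi\|.$$

This proves the assertions for the state and for $S$. For the adjoint, use

$$p(v)-P(v)=(S^*-S_{kh}^*)(y-y_d)+S^*_{kh}(y-Y(v)).\qquad\square$$

### 2.2 Exact constraints and Moreau–Yosida regularization

Let $X_H$ be the space of discontinuous piecewise linear functions on a shape-regular triangulation of $\Omega_U$. From now on $K$ denotes a cell of this mesh and $h_K$ its diameter. We put $H=\max_K h_K$ and let $\mathfrak h$ be the function equal to $h_K$ on $K$. The $L^2$ projection onto $X_H$ is denoted by $R_U$.

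For $0<\delta\le1$ put $j_\delta(r)=\operatorname{dist}(r,[u_a,u_b])^2/(2\alpha\delta)$. Let $j_0$ be zero on $[u_a,u_b]$ and $+\infty$ elsewhere. The discrete control $U$ minimizes

$$\tfrac12\|Y(U)-y_d\|^2+\tfrac\alpha2\|U-u_d\|^2+\alpha\int_{Q_U}j_\delta(U) \tag{3}$$

among the $X_H$-valued functions that are constant on each $I_n$. For $\delta=0$ and $\delta>0$ these are the schemes (17) and (49) of [13], with time-averaged data and exact integration. We write $Y=Y(U)$ and $P=P(U)$.

For $v\in L^2(\Omega_U)$, let $\Pi_\delta v$ minimize

$$\int_{\Omega_U}\tfrac12(V-v)^2+j_\delta(V) \tag{4}$$

over $V\in X_H$. This map acts cell by cell, and $\Pi_\delta=\Pi_\delta R_U$. The minimizer of (4) over all of $L^2(\Omega_U)$ is $\pi_\delta(v)$, where

$$\pi_\delta(r)=\pi_0(r)+\frac{\alpha\delta}{1+\alpha\delta}\,(r-\pi_0(r)).$$

Both are proximal maps of convex functionals. We use two facts about such a map $M$ [3, Ch. 12]. First, $\|Mv-Mv'\|^2\le(Mv-Mv',v-v')$. Second, the minimal value is a $C^1$ function of $v$ with gradient $v-Mv$.

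The optimality condition for (3) and the postprocessed control of [8] are

$$U=\Pi_\delta(\bar u_d-P/\alpha),\qquad U^\star=\pi_0(u_d-P/\alpha). \tag{5}$$

## 3 A priori error estimates

The influence of the control mesh is described by the defect

$$w=\Pi_\delta g-\pi_\delta(g).$$

We first study it on a single cell. For an affine function $a$ on $K$, put $z_K(a)=\Pi_\delta a-\pi_\delta(a)$ and

$$\Psi_K(a)=\min_{V\in\mathbb P^1(K)}\int_K\Big(\tfrac12(V-a)^2+j_\delta(V)\Big)-\min_{V\in L^2(K)}\int_K\Big(\tfrac12(V-a)^2+j_\delta(V)\Big).$$

**Lemma 3.1.** *The function $\Psi_K$ is $C^1$ on $\mathbb P^1(K)$, and*

$$D\Psi_K(a)\,b=-(z_K(a),b)_K . \tag{6}$$

*It vanishes exactly when $\pi_\delta(a)$ is affine on $K$, and then $z_K(a)=0$. Moreover,*

$$0\le\Psi_K(a)\le\tfrac12h_K^2|\nabla a|^2|K|,\qquad \|z_K(a)\|_{L^\infty(K)}\lesssim h_K|\nabla a|. \tag{7}$$

*Proof.* The two minimal values have gradients $a-\Pi_\delta a$ and $a-\pi_\delta(a)$, which gives (6). Nonnegativity is clear, and the equality case follows from uniqueness of the minimizers.

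If $\pi_\delta(a)$ is not affine, then $a$ takes a value $c\in\{u_a,u_b\}$ on $K$, so $|a-c|\le h_K|\nabla a|$. The competitor $V=c$ gives the upper bound for $\Psi_K$. Both proximal maps fix the constant $c$ and are nonexpansive. Thus $|\pi_\delta(a)-c|\le|a-c|$ and $\|\Pi_\delta a-c\|_K\le\|a-c\|_K$. An inverse estimate for the affine function $\Pi_\delta a-c$ completes the proof. $\square$

Since $\Psi_K(a+s)=0$ for large $|s|$, identity (6) implies

$$\int_{\mathbb R}\int_Kz_K(a+s)\,dx\,ds=0 .$$

This is the cancellation behind all our estimates. It holds for every cell shape, every slope and every $\delta$. To use it, we need two bounds for integrals near $\Gamma$. The first rests on the integration by parts used to study second derivatives of truncated functions; compare [12].

**Lemma 3.2.** *Fix $C_0>0$ and $c\in\{u_a,u_b\}$. For $0<\eta\le1$ let $m_\eta=(|\nabla G|^2+\eta^2)^{1/2}$. At every time $t$ and for all $v\in H^1(\Omega_U)$,*

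$$\int_{\Omega_U\cap\{|G-c|\le C_0\eta m_\eta\}}m_\eta v^2\,dx\lesssim\eta\,\|v\|_{\Omega_U}\|v\|_{H^1(\Omega_U)} .$$

*Proof.* Let $r=(G-c)/(\eta m_\eta)$, and let $\zeta(r)$ be its truncation to $[-C_0,C_0]$. Since $|\nabla m_\eta|\le|D^2G|$, we have almost everywhere

$$\nabla\cdot(\zeta(r)\nabla G)=\mathbf 1_{\{|r|\le C_0\}}\frac{|\nabla G|^2}{\eta m_\eta}+O(1).$$

Multiply by $\eta v^2$ and integrate by parts. The boundary term is controlled by $\|v\|^2_{\partial\Omega_U}\lesssim\|v\|_{\Omega_U}\|v\|_{H^1(\Omega_U)}$. Finally use $m_\eta\le|\nabla G|^2/m_\eta+\eta$. $\square$

**Lemma 3.3.** *Assume (A2), and let*

$$D_{s,r}=\{(x,t)\in Q_U:\operatorname{dist}(g,\{u_a,u_b\})\le s,\ |G_t|\le r\}.$$

*For all sufficiently small $s$, all $r>0$ and all $\varphi\in\mathcal H$,*

$$\int_{D_{s,r}}|\varphi|\lesssim sr\,\|\varphi\|_{\mathcal H}.$$

*Proof.* By the inverse function theorem, $\Gamma$ is covered by finitely many bi-Lipschitz $C^1$ charts onto cubes, of two kinds.

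- Around a point with $G=c$ and $G_t=0$, the coordinates are $(G-c,G_t,\xi)$, where $\xi$ is one of $x_1,x_2,t$.
- Around any other point of $\Gamma$, the coordinates are $(G-c,x_2,\xi)$ with $\xi=x_1$, and $|G_t|\gtrsim1$ on the chart.

For small $s$ these charts cover $D_{s,r}$. In each chart, every slice $\{\xi=\text{const}\}$ of $D_{s,r}$ has area $\lesssim sr$. For the second kind this holds because the slice is empty unless $r\gtrsim1$.

Extend $\varphi$ boundedly to $L^2(\mathbb R;H^2(\mathbb R^2))\cap H^1(\mathbb R;L^2(\mathbb R^2))$. Its supremum over a slice is then square integrable in $\xi$, with norm $\lesssim\|\varphi\|_{\mathcal H}$. For $\xi=t$ this follows from $H^2(\mathbb R^2)\subset L^\infty$. For $\xi=x_i$ it follows by Fourier transformation in the other two variables, because

$$\iint(1+\kappa^4+\omega^2)^{-1}\,d\kappa\,d\omega<\infty .$$

Integration in $\xi$ proves the claim. $\square$

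We now let $a=R_Ug$. Call $K$ *critical* at time $t$ if the smallest closed interval containing the values of $g(\cdot,t)$ and $a(\cdot,t)$ on $K$ contains some $c\in\{u_a,u_b\}$. Let $\Sigma(t)$ be the union of the critical cells, and $\Sigma$ the corresponding space-time set.

The length of that interval is bounded by a constant times the oscillation of $g$ on $K$. So for small $H$, which we assume from now on, $\Sigma$ lies in any prescribed neighbourhood of $\Gamma$. In particular, $g=G$ near $\Sigma$. With $m=|\nabla G|+\mathfrak h\lesssim1$, Taylor's formula gives

$$|g-a|\lesssim\mathfrak h^2,\qquad|G_t-a_t|\lesssim\mathfrak h,\qquad|\nabla a|\lesssim m,\qquad|G-c|\lesssim\mathfrak hm\qquad\text{on }\Sigma. \tag{8}$$

We sort the critical points by the size of $G_t$. For $j\in\mathbb Z$ set

$$\rho=(G_t^2+\mathfrak h)^{1/2},\qquad r_j=2^{-j},\qquad\Sigma_j=\Sigma\cap\{r_j/2<\rho\le r_j\},\qquad H_j=\sup_{\Sigma_j}\mathfrak h .$$

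Sums over $j$ include only nonempty sets $\Sigma_j$, so $r_j\lesssim1$. Define

$$E_1=\sum_jH_j^3\,r_j^{-1},\qquad E_2=\sum_jH_j^3\,r_j^{-1/2}\lesssim E_1,\qquad [v]=\|v\|^{1/2}\|v\|^{1/2}_{L^2(0,T;H^1(\Omega))}.$$

**Lemma 3.4.** *For all $\varphi\in\mathcal H$,*

$$|(w,\varphi)|\lesssim H^2[\varphi]+H^3\|\varphi\|_{\mathcal H}. \tag{9}$$

*If (A2) holds and also $\varphi_t\in L^2(0,T;H^1(\Omega))$, then*

$$|(w,\varphi)|\lesssim(H^3+E_1)\|\varphi\|_{\mathcal H}+E_2[\varphi_t]. \tag{10}$$

*Proof.* Split $w=z+z'$, where $z=z_K(a)$ on $K$ and $z'=\pi_\delta(a)-\pi_\delta(g)$.

On a noncritical cell, $z=0$ and $z'=\lambda(a-g)$ with a constant $\lambda\in[0,1]$. Hence

$$|(z',\varphi)_K|\le|(a-g,\varphi-R_U\varphi)_K|\lesssim h_K^3\|\nabla g\|_K\|D^2\varphi\|_K .$$

Together with (8), this gives

$$|(z',\varphi)|\lesssim H^3\|\varphi\|_{\mathcal H}+\int_\Sigma\mathfrak h^2|\varphi| . \tag{11}$$

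On $\Sigma$ we have $|z|+\mathfrak h^2\lesssim Hm$. The Cauchy–Schwarz inequality and Lemma 3.2, used with $\eta=H$ for $v=1$ and $v=\varphi$, give $\int_\Sigma m|\varphi|\lesssim H[\varphi]$. This proves (9).

For (10) we integrate by parts in time with a regularized multiplier, as in the method of stationary phase. Let $\theta=\varphi G_t/\rho^2$, and let $\theta_K(t)$ be its mean over $K$. On each cell,

$$|\theta|\le\frac{|\varphi|}{\rho},\qquad|\nabla\theta|\lesssim\frac{|\nabla\varphi|}\rho+\frac{|\varphi|}{\rho^2},\qquad|\theta_t|\lesssim\frac{|\varphi_t|}\rho+\frac{|\varphi|}{\rho^2},$$

and

$$\varphi-\theta_Ka_t=(\theta-\theta_K)G_t+\theta_K(G_t-a_t)+h_K\varphi/\rho^2 .$$

On a critical cell, the $L^1$ Poincaré inequality, (7) and (8) therefore give

$$|(z,\varphi-\theta_Ka_t)_K|\lesssim h_K^2\int_Km\Big(\frac{|\nabla\varphi|}\rho+\frac{|\varphi|}{\rho^2}\Big).$$

Both $\theta_K$ and $\Psi_K(a)$ belong to $H^1(0,T)$. By (6), the remaining term is

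$$\int_0^T\theta_K(z,a_t)_K\,dt=-\int_0^T\theta_K\frac{d}{dt}\Psi_K(a)\,dt=\int_0^T\theta_K'\Psi_K(a)\,dt-\theta_K\Psi_K(a)\Big|_0^T .$$

The potential vanishes at noncritical times and otherwise obeys (7). Summing over $K$ and adding (11), we obtain

$$|(w,\varphi)|\lesssim H^3\|\varphi\|_{\mathcal H}+\int_\Sigma\mathfrak h^2\Big(\frac{|\varphi|}{\rho^2}+m\frac{|\nabla\varphi|+|\varphi_t|}{\rho}\Big)+\sum_{t\in\{0,T\}}\int_{\Sigma(t)}\mathfrak h^2m\frac{|\varphi|}\rho . \tag{12}$$

We estimate these integrals on each $\Sigma_j$. By (8) and Lemma 3.3,

$$\int_{\Sigma_j}|\varphi|\lesssim H_jr_j\|\varphi\|_{\mathcal H},\qquad|\Sigma_j|\lesssim H_jr_j .$$

The Cauchy–Schwarz inequality and Lemma 3.2 with $\eta=H_j$ then give

$$\int_{\Sigma_j}m|v|\lesssim H_jr_j^{1/2}[v],\qquad\int_{\Sigma_j(t)}m|\varphi|\lesssim H_j\|\varphi(t)\|_{H^1(\Omega)} .$$

Insert these bounds into (12), with $v=\nabla\varphi$ and $v=\varphi_t$. Since $[\nabla\varphi]+\|\varphi(t)\|_{H^1(\Omega)}\lesssim\|\varphi\|_{\mathcal H}$, estimate (10) follows. $\square$

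The sum $E_1$ shows where refinement is useful. Under (A2), choose a small compact neighbourhood of $\Gamma$ in $\mathbb R^3$. Its points with $G\in\{u_a,u_b\}$ and $G_t=0$ form a compact subset of a $C^1$ curve. Let $\Lambda$ be the projection of this subset onto the $x$-plane. We call $\Lambda$ the *envelope*. If it is nonempty, a family of meshes is called *graded* when

$$h_K\lesssim H\,\big(\operatorname{dist}(K,\Lambda)+h_K\big)^{2/5}\qquad\text{for all }K. \tag{13}$$

**Lemma 3.5.** *We have $\|Sw\|\lesssim H^{s_y}$ and $\|S^*Sw\|\lesssim H^{s_p}$ with the following exponents.*

| Case | Assumption in addition to (A1) | $s_y$ | $s_p$ |
|---|---|---|---|
| (a) | none | $2$ | $2$ |
| (b) | $G_t\neq0$ on $\Gamma$ | $11/4$ | $3$ |
| (c) | (A2) | $5/2$ | $5/2$ |
| (d) | (A2) and the grading (13) | $11/4$ | $3$ |

*Proof.* Case (a) follows from (9) and (2) by duality.

In the other cases (A2) holds. Let $\|F\|=1$. Taking $\varphi=S^*SF$ in (10) and using (2) gives

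$$\|S^*Sw\|\lesssim H^3+E_1. \tag{14}$$

For the state, take $\varphi=S^*F$, reflect it at $t=T$, and put $\varphi_H(t)=H^{-1}\int_t^{t+H}\varphi$. Then

$$\|\varphi_H\|_{\mathcal H}\lesssim1,\qquad\|\varphi-\varphi_H\|\lesssim H,\qquad\|\partial_t\varphi_H\|_{L^2(0,T;H^2)}\lesssim H^{-1}.$$

The interpolation inequality $[v]\lesssim\|v\|^{3/4}\|v\|^{1/4}_{L^2(0,T;H^2)}$ yields $[\varphi-\varphi_H]\lesssim H^{3/4}$ and $[\partial_t\varphi_H]\lesssim H^{-1/4}$. Apply (9) to $\varphi-\varphi_H$ and (10) to $\varphi_H$. This gives

$$\|Sw\|\lesssim H^{11/4}+E_1+H^{-1/4}E_2. \tag{15}$$

It remains to bound the two sums.

In case (b), $\rho\gtrsim1$ on $\Sigma$. Only boundedly many $j$ occur, so $E_1+E_2\lesssim H^3$.

In case (c), use $H_j\le\min\{H,r_j^2\}$ and split the sums at $r_j=H^{1/2}$. This gives $E_1\lesssim H^{5/2}$ and $E_2\lesssim H^{11/4}$.

In case (d), choose the charts of Lemma 3.3 inside the neighbourhood that defines $\Lambda$. On $\Sigma$ we then have

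$$\operatorname{dist}(x,\Lambda)\lesssim|G-c|+|G_t|\lesssim\rho .$$

In a chart of the first kind, the first inequality follows by setting the first two coordinates to zero. In a chart of the second kind it is trivial, since $|G_t|\gtrsim1$. Now (13) gives $H_j\lesssim Hr_j^{2/5}$, and therefore

$$E_2\lesssim E_1\lesssim H^3\sum_jr_j^{1/5}\lesssim H^3 .$$

Inserting these bounds into (14) and (15) proves the lemma. $\square$

We transfer these estimates to the discrete optimal solution by a supercloseness argument of the kind introduced in [8]. Put $\vartheta=k+h^2+\delta$.

**Lemma 3.6.** *The errors satisfy the two-sided estimates*

$$\|y-Y\|+\vartheta\simeq\|Sw\|+\vartheta,\qquad\|p-P\|+\vartheta\simeq\|S^*Sw\|+\vartheta .$$

*Proof.* Let $\widetilde U=\Pi_\delta\bar g$ and $d=U-\widetilde U$. Then $\|\widetilde U\|\lesssim1$ and

$$\|\widetilde U-u-w\|\le\|\bar g-g\|+\|\pi_\delta(g)-\pi_0(g)\|\lesssim k+\delta .$$

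We have $Y-Y(\widetilde U)=S_{kh}d$ and $P-P(\widetilde U)=S_{kh}^*S_{kh}d$. Proposition 2.1 therefore gives $\|P(\widetilde U)-p-S^*Sw\|\lesssim\vartheta$ and

$$\|Y-y-Sw\|+\|P-p-S^*Sw\|\lesssim\vartheta+\|d\|. \tag{16}$$

Since $d$ is piecewise constant in time, (5) and the proximal inequality imply

$$\alpha\|d\|^2\le(p-P,d)=(p-P(\widetilde U),d)-\|S_{kh}d\|^2 .$$

Hence $\|d\|\lesssim\|S^*Sw\|+\vartheta\lesssim\|Sw\|+\vartheta$, and (16) gives the upper bounds for the errors.

The same inequality shows that $\|d\|\lesssim\|p-P\|$. Also $\|p-P\|\lesssim\|y-Y\|+\vartheta$, because

$$p-P=(S^*-S_{kh}^*)(y-y_d)+S^*_{kh}(y-Y).$$

With (16), these two estimates give the lower bounds. $\square$

Lemmas 3.5 and 3.6, together with $\|u-U^\star\|\le\|p-P\|/\alpha$, prove the main result.

**Theorem 3.7.** *Let $(y,u,p)$ solve (1), and assume (A1). Let $(Y,U,P)$ solve (3) with $0\le\delta\le1$, and let $(s_y,s_p)$ be the exponents of any applicable case of Lemma 3.5. For sufficiently small $H$,*

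$$\begin{aligned}\|y-Y\|&\lesssim k+h^2+\delta+H^{s_y},\\ \|p-P\|+\|u-U^\star\|&\lesssim k+h^2+\delta+H^{s_p}.\end{aligned}$$

*No relation between $k$, $h$, $H$ and $\delta$ is required.*

**Remark 3.8.** Graded meshes with $O(H^{-2})$ cells exist. Start from a fixed, admissibly labelled triangulation and a small $\eta>0$. Apply newest vertex bisection as long as some cell satisfies

$$h_K>\eta\,(\operatorname{dist}(K,\Lambda)+h_K)^{2/5}.$$

Marked cells have $h_K>\eta^{5/3}$, so the process ends. Those of size comparable to $s$ lie within distance $O((s/\eta)^{5/2})$ of $\Lambda$, which is covered by finitely many curves of finite length. Their number is therefore $\lesssim s^{-2}\min\{1,(s/\eta)^{5/2}\}$. The sum over dyadic $s$ is $O(\eta^{-2})$.

By [5], the total number of added cells is at most a constant times the number of marked cells. The final mesh thus has $O(\eta^{-2})$ cells, which also forces $H\simeq\eta$.

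Consequently, if (A2) holds and $k,\delta\lesssim h^2$, a control mesh with $O(h^{-4/3})$ cells suffices for $\|p-P\|+\|u-U^\star\|\lesssim h^2$. A second order estimate would require $O(h^{-2})$ cells.

## 4 Nodal active set strategy

Active set methods are often implemented by clipping vertex values. This replaces the first equation of (5) by

$$U=\mathcal N(\bar u_d-P/\alpha),\qquad\mathcal Nv=I_H\pi_0(R_Uv), \tag{17}$$

where $I_H$ is vertex interpolation on each cell. For $u_d=0$ and equal meshes, this is equation (20c) of [13], with its characteristic functions read as diagonal matrices. Because the mass matrix is not diagonal, $\mathcal N$ differs from $\Pi_0$. The next theorem shows that this difference can cost a full order.

**Theorem 4.1.** *Assume (A1), $\beta\in C^2(\overline\Omega)^2$ and quasi-uniform control meshes. Suppose that $G_t\ne0$ and $\nabla G\neq0$ at some point of $\Gamma\cap Q_U$. There are $c_*,C>0$ such that, for small $H$, every solution of (17) with $Y=Y(U)$ and $P=P(U)$ satisfies*

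$$\min\{\|y-Y\|,\|p-P\|\}\ge c_*H^2-C(k+h^2).$$

*Proof.* By equivalence of norms on $\mathbb P^1(K)$, the map $\mathcal N$ is uniformly Lipschitz in $L^2$. The lower bounds in Lemma 3.6 use only this property of $\Pi_\delta$. They therefore hold with $\delta=0$, $\widetilde U=\mathcal N\bar g$ and $w=\mathcal Ng-\pi_0(g)$.

For $\varphi\in C_c^\infty(Q)$,

$$(w,\varphi)=(Sw,L^*\varphi)=(S^*Sw,LL^*\varphi). \tag{18}$$

It suffices to find one fixed $\varphi$ with $|(w,\varphi)|\gtrsim H^2$.

Let $(x_0,t_0)$ be the given point, and suppose that $g=u_a$ there; the other case is symmetric. Choose $\varphi\ge0$ with small support and equal to one near $(x_0,t_0)$. Write

$$w=z+z',\qquad z=I_H\pi_0(a)-\pi_0(a),\qquad z'=\pi_0(a)-\pi_0(g).$$

Since $|\Sigma\cap\operatorname{supp}\varphi|\lesssim H$, estimate (11) gives $(z',\varphi)=O(H^3)$. Since $\pi_0$ is convex on $(-\infty,u_b]$, we have $z\ge0$ on $\operatorname{supp}\varphi$.

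If a nonconstant affine function $a\le u_b$ has mean $u_a$ on $K$, then $\int_Kz>0$. Scaling and compactness give a constant $c_1>0$ such that

$$\int_Kz\ge c_1h_K|\nabla a||K|\qquad\text{whenever}\qquad\Big|\frac1{|K|}\int_Ka-u_a\Big|\le c_1h_K|\nabla a| .$$

For every cell in a small fixed disc about $x_0$, the mean of $a$ crosses $u_a$ near $t_0$ with bounded speed, and $|\nabla a|\gtrsim1$. The condition therefore holds for a time interval of length $\gtrsim H$ on which $\varphi=1$. Summing over these cells gives $(z,\varphi)\gtrsim H^2$. $\square$

The theorem separates (17) from (3) when the control mesh dominates the error. It does not by itself explain the computations in [13], which use a single mesh.

## 5 Examples

The following examples are analytical. Let $\Omega=\Omega_U=(0,1)^2$, $T=1$, $u_a=0$, $u_b=2$ and $\delta=0$, and let $\beta$ be constant. For a smooth function $\gamma:[0,1]\to[\frac14,\frac34]$ take

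$$f=0,\qquad y_0=0,\qquad u_d=x_1-\gamma(t),\qquad y_d=S\pi_0(u_d).$$

Then $p=0$ and $g=x_1-\gamma(t)$. Divide $\Omega$ into squares of side $H=1/n$ and cut them by parallel diagonals. The factor $\sqrt2$ between $H$ and the mesh width is immaterial. By Lemma 3.6, lower bounds for $\|Sw\|$ and $\|S^*Sw\|$ are lower bounds for the state and adjoint errors, up to $O(k+h^2)$.

Let $\psi(s)$ be the sum of $\Psi_K(x_1-s)$ over the two triangles of the unit square, with only the lower bound imposed. By Lemma 3.1, $\psi>0$ on $(0,1)$, and $\psi=\psi'=0$ at both endpoints. Extend it from $[0,1]$ to a periodic $C^1$ function.

At time $t$, the defect satisfies $|w|\lesssim H$ and is supported in the column containing $\gamma(t)$. On every square $D$ of that column, scaling and (6) give

$$\int_Dw=H^3\psi'(\gamma/H),\qquad\int_Dwg=-2H^4\psi(\gamma/H). \tag{19}$$

The second identity uses $\Psi_K(\lambda a)=\lambda^2\Psi_K(a)$ for $\lambda>0$. From the first we obtain

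$$(w,\varphi)=H^2\int_0^1\psi'(\gamma/H)\int_0^1\varphi(\gamma,x_2,t)\,dx_2\,dt+O(H^3\|\nabla\varphi\|_{L^\infty}). \tag{20}$$

Fix nonnegative functions $\chi,\Phi\in C_c^\infty(0,1)$. Let $\chi=1$ on $[\frac18,\frac78]$, and let $\Phi$ be a nonincreasing function of $|t-\frac12|$ with $\Phi(\frac12)=1$. Put $\varphi_0=\chi(x_1)\chi(x_2)\Phi(t)$.

### 5.1 Example 1: uniform motion

Let $\gamma=\frac14+\frac t2$, which belongs to case (b). By (19),

$$(w,g\varphi_0)=-2H^3\int_0^1\chi\,dx_2\int_0^1\psi(\gamma/H)\Phi\,dt+O(H^4).$$

The time integral tends to $\int_0^1\psi\cdot\int_0^1\Phi>0$. Hence (18) gives $\|S^*Sw\|\gtrsim H^3$.

For the state, choose a smooth $1$-periodic function $\nu$ with $\int_0^1\psi'\nu>0$, and $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(0)=1$. Let

$$\varphi=\nu(\gamma/H)\,\zeta\big((x_1-\gamma)/\sqrt H\big)\,\varphi_0 .$$

Then $\|\nabla\varphi\|_{L^\infty}\lesssim H^{-1/2}$, so (20) gives $(w,\varphi)\gtrsim H^2$. Moreover, $|L^*\varphi|\lesssim H^{-1}$ on a support of measure $O(H^{1/2})$, so $\|L^*\varphi\|\lesssim H^{-3/4}$. By (18), $\|Sw\|\gtrsim H^{11/4}$.

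### 5.2 Example 2: a turning free boundary

Let $\gamma=\frac12+\tau^2$ with $\tau=t-\frac12$, which belongs to case (c). For even $n$, integration by parts gives

$$\int_0^1\psi'(\gamma/H)\Phi\,dt=\frac H2\int_0^1\psi(\tau^2/H)\Big(\frac{\Phi}{\tau^2}-\frac{\Phi'}{\tau}\Big)dt\gtrsim H^{1/2}.$$

There is no boundary term at $\tau=0$, because $\psi(s)=O(s)$. The last inequality holds because the integrand is nonnegative and is $\gtrsim H^{-1}$ where $H/4\le\tau^2\le H/2$.

By (20), $(w,\varphi_0)\gtrsim H^{5/2}$. Thus both $\|Sw\|$ and $\|S^*Sw\|$ are $\gtrsim H^{5/2}$. In particular, the grading assumption cannot be dropped from case (d).

### 5.3 Example 3: a stationary free boundary

Let $\gamma$ be an irrational constant. The numbers $n\gamma$ are dense modulo one, so $|\psi'(n\gamma)|\gtrsim1$ for infinitely many $n$. For these meshes, (20) with $\varphi=\varphi_0$ shows that both norms are $\gtrsim H^2$. Case (a) therefore cannot be improved.

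## 6 Conclusions

For discontinuous linear controls on a fixed mesh, motion of the free boundary improves the approximation. Under (A1), the sharp orders in $H$ for the state and the adjoint are $(2,2)$ in general, $(5/2,5/2)$ with nondegenerate stopping, and $(11/4,3)$ without stopping. In the second case, grading towards the envelope restores $(11/4,3)$ without changing the order of the number of cells.

The gain comes from the variational structure of the constraint treatment. The discrete variational inequality and its Moreau–Yosida regularization share this structure, while nodal clipping does not. The dependence of the constants on $\varepsilon$ and the automatic detection of the envelope remain open.
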